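# The max-flow–min-cut property for systems of knapsacks: sharp bounds on the number of constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laurent and Sassano observed that three properties of the clutter of minimal covers of a 0–1 knapsack constraint are equivalent: it is ideal, it is Mengerian, and it has no degenerate projective plane as a minor. We determine how far this extends to systems of $m$ constraints with nonnegative coefficients. The forbidden minor description holds exactly for $m\le 2$. Ideal implies Mengerian exactly for $m\le 3$, and the same limit holds for the blocker. For $m\ge4$, the largest additional forbidden minor for idealness has exactly $m(m-2)$ elements. If idealness is required for every right-hand side, then it implies the Mengerian property for every $m$.

*Keywords:* integer programming; knapsack; ideal clutter; Mengerian clutter

## 1. Introduction

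Let $A$ be an $m\times n$ matrix and $b$ an $m$-vector, both with nonnegative integer entries, and let $P_{A,b}=\operatorname{conv}\{x\in\{0,1\}^n: Ax\le b\}$. A subset of $N=\{1,\dots,n\}$ is a *cover* if its incidence vector violates some row of $Ax\le b$. We write $K_{A,b}$ for the family of minimal covers and call it an *$m$-knapsack clutter*. Zero rows are allowed, so the class grows with $m$. Each $C\in K_{A,b}$ gives a valid inequality $x(C)\le |C|-1$ for $P_{A,b}$.

For $m=1$, Laurent and Sassano [11] proved that these inequalities and the bounds $0\le x\le 1$ describe $P_{A,b}$ for every $b$ exactly when the weights are weakly superincreasing. Their proof rests on a statement about a fixed $b$ [11, Remark 1.2]: primal integrality, dual integrality and the absence of one family of minors all coincide. We ask how many constraints this statement can bear. Some definitions are needed first.

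Let $\mathscr L$ be a clutter on a finite set $E$, that is, a family of subsets of $E$ none of which contains another. A *transversal* is a set meeting every member, and the *blocker* $b(\mathscr L)$ is the clutter of minimal transversals. The *deletion* $\mathscr L\setminus Z$ consists of the members disjoint from $Z$. The *contraction* $\mathscr L/Z$ consists of the minimal sets $S-Z$ with $S\in\mathscr L$. These operations generate the *minors* of $\mathscr L$, and passing to the blocker interchanges them.

Write $\chi_S$ for the incidence vector of $S$. For $w\in\mathbf Z_+^E$, a *packing* is a vector $y\in\mathbb R_+^{\mathscr L}$ with $\sum_S y_S\chi_S\le w$, and its *value* is $\sum_S y_S$. Let $\nu(w)$ be the largest value of an integral packing, and let $\tau(w)=\min\{w(B):B\in b(\mathscr L)\}$.

The clutter has the *weak max-flow–min-cut property*, or is *ideal*, if the polyhedron
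$$Q(\mathscr L)=\{x\in\mathbb R^E_+ : x(S)\ge 1\text{ for all } S\in\mathscr L\}$$
is integral. Equivalently, every $w$ admits a packing of value $\tau(w)$. It is *Mengerian* if $\nu(w)=\tau(w)$ for every $w$. We count the clutters $\emptyset$ and $\{\emptyset\}$ as having both properties.

Both properties pass to minors [15], and $\mathscr L$ is ideal if and only if $b(\mathscr L)$ is [12]. The clutter $K_{A,b}$ is ideal exactly when the minimal cover inequalities and the bounds describe $P_{A,b}$; the proof of [11, Proposition 2.3] applies to any $m$.

The following clutters will appear throughout:
$$J_q=\{\{1,\dots,q\},\{0,1\},\dots,\{0,q\}\}\quad(q\ge2),$$
$$C_5=\{12,23,34,45,15\},\qquad Q_6=\{135,146,236,245\}.$$
The degenerate projective planes $J_q$ and the pentagon $C_5$ are not ideal. The clutter $Q_6$ is ideal but not Mengerian, since $\tau(\mathbf 1)=2$ and $\nu(\mathbf 1)=1$ [15]. A clutter is *minimally nonideal* if it is not ideal but all its proper minors are. We use Lehman's theorem in the following form.

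**Theorem 1.1** [13] (see also [4]). *Let $\mathscr L$ be a minimally nonideal clutter on $n$ elements, not isomorphic to any $J_q$. Let $r$ and $s$ be the least sizes of a member and of a transversal. Then $r,s\ge2$ and $d=rs-n\ge1$. There are exactly $n$ members $S_1,\dots,S_n$ of size $r$ and exactly $n$ transversals $B_1,\dots,B_n$ of size $s$. Every element lies in $r$ of the $S_i$ and in $s$ of the $B_i$. With a suitable numbering, $|S_i\cap B_i|=d+1$ and $|S_i\cap B_k|=1$ for $i\ne k$. In particular, the incidence matrix of $S_1,\dots,S_n$ is nonsingular.*

We prove the following about $m$-knapsack clutters.

* Every ideal one is Mengerian, and has a Mengerian blocker, when $m\le3$. Each conclusion fails for $m=4$ (Theorem 3.4, Example 3.5). Thus a clutter that is ideal but not Mengerian needs at least four constraints, and so does its blocker.
* Besides the $J_q$, there is no minimally nonideal one for $m\le2$, and there are only $C_5$ and $b(C_5)$ for $m=3$. For $m\ge4$ the largest has exactly $m(m-2)$ elements (Theorem 2.3, Proposition 2.4).
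* Over the ideal ones, the maximum of $\tau-\nu$ is $1$ for $m=4$, and lies between $\lfloor m/4\rfloor$ and $m-2$ for larger $m$. For each $m$, the Mengerian property has finitely many forbidden minors besides the $J_q$ (Theorems 4.2 and 4.3).
* For any $m$, if $K_{A,b}$ is ideal for all $b$, then it is Mengerian for all $b$ (Theorem 4.4).

The closest extension of [11] that we know is due to Del Pia, Linderoth and Zhu [6, Theorem 4]. They obtain the $J_q$ characterization when all rows order the items in the same way. Gupte [9] describes intersections of superincreasing knapsacks, also for a common order. Here the orders of the rows are unrelated.

Both [6] and [11] use Seymour's theorem on clutters with no minor $P_4=\{12,23,34\}$ [15]. That theorem is unavailable here, since $P_4$ is a 2-knapsack clutter. Ideal clutters are also known to be Mengerian when every member meets every minimal transversal at most twice [5], [8, Theorem 1.10]. This hypothesis also fails with two rows: in the ideal clutter $\{12,135,34,245\}$, the member $135$ is a minimal transversal.

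## 2. Minimally nonideal knapsack clutters

**Fact 2.1.** *Every minor of an $m$-knapsack clutter, other than $\{\emptyset\}$, is an $m$-knapsack clutter.*

**Proof.** As in [11, Fact 2.1], deletion removes a column, and contraction removes a column and subtracts it from $b$. If an entry of $b$ becomes negative, the minor is $\{\emptyset\}$. □

A *comb* in a clutter is a sequence of distinct members $S_p=R_p\cup\{\ell_p\}$, $p=1,\dots,t$, with $\ell_p\notin R_p$ and $R_1\subseteq\dots\subseteq R_t$. We call $R_p$ the *stem* and $\ell_p$ the *leaf* of $S_p$. Since no member contains another, each leaf lies in only one member of the comb, and
$$S_p-S_q=\{\ell_p\}\qquad\text{for }p<q. \tag{2.1}$$
A subsequence of a comb is a comb.

The minimal covers of a single superincreasing constraint form a comb [11, Theorem 2.5]. The next lemma finds this shape inside a system. The first step of its proof is in the spirit of the tools for finding $J_q$ minors in [2].

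**Lemma 2.2.** *If $K=K_{A,b}$ has no $J_q$ minor, then the members of $K$ that violate any given row form a comb. Hence $K$ can be partitioned into $m$ combs, some possibly empty.*

**Proof.** We first show that for $T\in K$ and $e\notin T$, the set $T+e$ contains at most one member other than $T$. Suppose instead that $\mathscr U=\{U\subseteq T: U+e\in K\}$ has at least two members. Choose a maximal $Z\subseteq T$ such that $\mathscr U'=\mathscr U/Z$ still has at least two members. No element lies in all members of $\mathscr U'$, since it could be added to $Z$.

For $f\in T-Z$, the clutter $\mathscr U'/f$ has a single member. That member is contained in every member of $\mathscr U'$, so it is empty. Hence $\{f\}\in\mathscr U'$, and $\mathscr U'$ consists of the singletons of $T-Z$. Deleting $N-(T+e)$ from $K$ and contracting $Z$ now gives $J_{|T-Z|}$, a contradiction.

Fix a row and order $N$ by nonincreasing coefficient in that row. Let $S,T$ be distinct members violating it, and say that $S$ precedes $T$ if the first element $e$ of $S\triangle T$ lies in $S$. This is a total order.

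Suppose $S$ precedes $T$, and let $R$ be the set of elements of $S$ before $e$. Then $R\subseteq T$, and $T-R$ is nonempty and lies after $e$. For each $f\in T-R$, the set $T-f+e$ violates the row, so it contains a member $U\ne T$. By the first step, $U$ does not depend on $f$. Therefore $U\subseteq R+e\subseteq S$, and $S=R+e$. Taking the last element of each member as its leaf gives a comb. □

**Theorem 2.3.** *Let $K$ be a minimally nonideal $m$-knapsack clutter on $n$ elements, not isomorphic to any $J_q$. Then $m\ge3$. If $m=3$, then $K$ is isomorphic to $C_5$ or $b(C_5)$. If $m\ge4$, then $n\le m(m-2)$.*

**Proof.** Use the notation of Theorem 1.1. We have $n\ge4$, since $n\le3$ would force $K=J_2$. The clutter has no $J_q$ minor, so it splits into $m$ combs. Let $t$ be the largest number of the $S_i$ in one comb, so that $n\le mt$. If $t=1$, then $4\le n\le m\le m(m-2)$ and we are done.

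Let $t\ge2$, with $S_1,\dots,S_t$ in one comb. They have equal size, so they have a common stem $R$, with $|R|=r-1$. Since $B_1$ meets $S_2$ once, it meets $S_1$ at most twice. Hence $d=1$ and $n=rs-1$.

Each element of $R$ lies in $S_1,\dots,S_t$, so $t\le r$. If $t=r\ge3$, two elements of $R$ give equal columns of a nonsingular matrix. Thus $t\le\max\{2,r-1\}$.

For $2\le k\le t$, the set $B_k$ meets $S_k$ twice and therefore meets $R$. It meets $S_1$ only once, so it avoids $\ell_1$. Consequently $\ell_1$ lies in at least $s-1$ sets $B_k$ with $k>t$. Each of these avoids $R$ and so contains $\ell_1,\dots,\ell_t$. Thus $t\le s$, and if $t=s\ge3$ two of these sets would coincide. Hence $t\le\max\{2,s-1\}$.

Put $u=\min\{r,s\}$. If $u\ge3$, then
$$u^2-1\le n\le m(u-1).$$
This gives $u\le m-1$, so $m\ge4$ and $n\le m(m-2)$.

If $u=2$, then $n$ is odd and $5\le n\le 2m-1$. So $m\ge3$, and $n\le m(m-2)$ when $m\ge4$. When $m=3$ we have $n=5$, and the two-element members of $K$ or of $b(K)$ form a pentagon. Any three vertices of a pentagon contain an edge, so that clutter has no other member. □

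We now show that Theorem 2.3 is sharp. For disjoint nonempty sets $R$ and $\Lambda$, the minimal covers of
$$|\Lambda|\,x(R)+x(\Lambda)\le|\Lambda|\,|R| \tag{2.2}$$
are the sets $R+e$ with $e\in\Lambda$. The partitions
$$C_5=\{12,15\}\cup\{23,34\}\cup\{45\},\qquad b(C_5)=\{124,134\}\cup\{235,245\}\cup\{135\}$$
therefore show that both are 3-knapsack clutters. Neither has a $J_q$ minor: the minors of $C_5$ have no triangle and no member of size three or more, and $b(J_q)=J_q$.

For $m\ge4$, take as elements the $m(m-2)$ pairs $(u,v)\in\mathbf Z_m\times\mathbf Z_m$ with $v\notin\{u,u+1\}$. Let $R_v$ be the set of pairs with first entry $v$, and $\Lambda_v$ the set of pairs with second entry $v$. Put
$$W_m=\{R_v+e: v\in\mathbf Z_m,\ e\in\Lambda_v\}.$$
By (2.2) this is an $m$-knapsack clutter. It has $m(m-2)$ members, each of size $m-1$, and each element lies in $m-1$ members.

Square minimally nonideal matrices with this block structure were discovered by Wang [16] (see also [14]). We believe that $W_m$ is Wang's family and claim no novelty for it. We include a short proof for completeness.

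**Proposition 2.4.** *For $m\ge4$, the clutter $W_m$ is minimally nonideal.*

**Proof.** A transversal that avoids $R_v$ contains $\Lambda_v$. For distinct $u,v$, at least one of $(u,v)$ and $(v,u)$ is an element. So a transversal avoids at most one $R_v$, and has at least $m-1$ elements. The point $x^*=\frac1{m-1}\mathbf 1$ lies in $Q(W_m)$ and has coordinate sum less than $m-1$. Hence $W_m$ is not ideal.

We claim that every vertex $x$ of $Q(W_m)$ is integral or equals $x^*$. Put $d_v=\max\{0,1-x(R_v)\}$ and $\sigma=\sum_v d_v$. For $e=(u,v)$ put $\bar x_e=x_e-d_v\ge0$. Then
$$\bar x(R_u)\ge 1-\sigma+d_{u+1},\quad\text{with equality if }d_u>0. \tag{2.3}$$

Suppose $\sigma\le1$, and form a random transversal as follows. With probability $d_v$, take $\Lambda_v$ and one element of $R_{v-1}$. With probability $1-\sigma$, take one element of every $R_u$. An element of $R_u$ has to be drawn with total probability $1-\sigma+d_{u+1}$; draw it with probabilities proportional to $\bar x_e$. By (2.3), each $e=(u,v)$ is taken with probability at most $d_v+\bar x_e=x_e$. So the vertex $x$ dominates a convex combination of transversals, and is integral.

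Suppose $\sigma>1$. By (2.3), $d_u>0$ implies $d_{u+1}\ge\sigma-1>0$. Hence $d_v\ge\sigma-1$ for all $v$. Summing over $v$ shows that $\theta=(m-1)(\sigma-1)$ lies in $(0,1]$. The vector $x-\theta x^*$ is nonnegative and has sum at least $1-\theta$ on every member. Since $x$ is a vertex, $x=x^*$. This proves the claim.

The polyhedron $Q(W_m/e)$ is the face $x_e=0$ of $Q(W_m)$, so it is integral. The polyhedron $Q(W_m\setminus e)$ is a projection of $Q(W_m)$, so its only possible fractional vertex is the projection of $x^*$. That point is positive, and $W_m\setminus e$ has fewer members than elements, so it is not a vertex. □

## 3. Systems of three knapsacks with the weak MFMC property

Let $\mathscr L$ be an ideal clutter other than $\emptyset$ and $\{\emptyset\}$. Call $w\in\mathbf Z_+^E$ *reducible* if some member $S$ satisfies $\chi_S\le w$ and $\tau(w-\chi_S)=\tau(w)-1$. Call $w$ *critical* if $\tau(w)\ge1$, $w$ is not reducible, and lowering any positive entry of $w$ lowers $\tau$. A critical vector satisfies $1\le\nu(w)<\tau(w)$.

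Starting from any $w$, repeatedly subtract a member as above or lower an entry without changing $\tau$. Neither step decreases $\tau-\nu$. The process ends at a critical vector or at a vector with $\tau=0$. Hence $\mathscr L$ is Mengerian if and only if it has no critical vector. Moreover, for $k\ge1$,
$$\text{if all critical vectors have }\tau\le k,\text{ then }\tau(w)-\nu(w)\le k-1\text{ for all }w. \tag{3.1}$$
A critical vector stays critical when its zero elements are deleted. By Fact 2.1, for knapsack clutters and their blockers we need only consider positive critical vectors.

Fix a positive critical vector $w$ and put $\tau=\tau(w)$. A transversal $B\in b(\mathscr L)$ is *tight* if $w(B)=\tau$. A member is *tight* if it meets every tight transversal exactly once. Let
$$H=\{x\in\mathbb R_+^E: x(B)=1\text{ for all tight }B\},\qquad F=H\cap Q(b(\mathscr L)).$$
Tight members are a familiar tool for clutters that do not pack [1,5,10], and parts (i) and (ii) below are standard.

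**Lemma 3.1.** *With this notation the following hold.*

(i) *Every element lies in a tight transversal, and $F$ is the convex hull of the incidence vectors of the tight members.*

(ii) *There is a packing $y$ of value $\tau$, positive exactly on the tight members, with $\sum_S y_S\chi_S=w$.*

(iii) *There is a family $\mathscr F\subseteq b(\mathscr L)$ of non-tight transversals such that $F=\{x\in H: x(B)\ge1\text{ for }B\in\mathscr F\}$, and for all $B\in\mathscr F$ and $g\in B$ some tight member $T$ has $T\cap B=\{g\}$.*

(iv) *For every tight member $S$ there is $B\in\mathscr F$ with $|S\cap B|\ge w(B)-\tau+2\ge3$.*

**Proof.** (i) The first assertion holds because lowering any entry lowers $\tau$. Since $b(\mathscr L)$ is ideal, each $x\in F$ is a convex combination of members plus a vector $z\ge0$. The equations of $H$ force $z=0$ and force all members used to be tight. The reverse inclusion is clear.

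(ii) For a tight member $S$ and small $\varepsilon>0$, the point $(w-\varepsilon\chi_S)/(\tau-\varepsilon)$ lies in $F$. By (i), $w$ is a nonnegative combination of tight members, of total value $\tau$, that uses $S$. Average these combinations over $S$.

(iii) Choose an inclusionwise minimal $\mathscr F\subseteq b(\mathscr L)$ that describes $F$ inside $H$. It contains no tight transversal. Let $g\in B\in\mathscr F$. By minimality, some $z\in H$ has $z(B)<1$ and satisfies the other inequalities of $\mathscr F$.

The point $w/\tau\in F$ is positive and has $w(B)/\tau>1$. So the segment from $w/\tau$ to $z$ contains a positive point $x\in F$ with $x(B)=1$. Write $x$ as a convex combination of tight members. Each member used meets $B$ once, and one of them contains $g$.

(iv) The point $(w-\chi_S)/(\tau-1)$ lies in $H$. It is not in $F$, because $w$ is not reducible. Hence $w(B)-|S\cap B|\le\tau-2$ for some $B\in\mathscr F$. Also $w(B)\ge\tau+1$. □

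We call a member $T$ as in (iii) *private* for $g$ with respect to $B$. Combs enter through the following observation.

**Fact 3.2.** *Let $S$ precede $T$ in a comb, and let $f\in S-T$ and $g\in T-S$. If a set $X$ meets each of $S$ and $T$ exactly once and contains $g$, then it contains $f$.*

**Proof.** The set $X$ avoids $S\cap T$, and $S-T=\{f\}$ by (2.1). □

**Lemma 3.3.** *Suppose $\mathscr L$ is partitioned into $m$ combs. Let $S$ be the first tight member of one of them, and let $B$ be given by Lemma 3.1(iv). Then private members for the elements of $S\cap B$ lie in pairwise different combs, none of which is the comb of $S$. In particular, $3\le|S\cap B|\le m-1$.*

**Proof.** By (2.1), each tight member in the comb of $S$ contains at least $|S\cap B|-1\ge2$ elements of $B$. So none of them is private.

Let $f,g\in S\cap B$ be distinct, with private members $T_f$ and $T_g$, and suppose $T_f$ precedes $T_g$ in a comb. By Fact 3.2, a tight transversal through $g$ also contains $f$. It then meets the tight member $S$ twice, which is impossible. □

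We come to the main theorem.

**Theorem 3.4.** *Let $K=K_{A,b}$, where $A$ has $m\le3$ rows. The following assertions are equivalent:*

(i) *$K$ has no minor isomorphic to $C_5$, $b(C_5)$ or any $J_q$;*

(ii) *$K$ is ideal;*

(iii) *$K$ is Mengerian;*

(iv) *$b(K)$ is Mengerian.*

*If $m\le2$, it suffices to exclude the $J_q$ in* (i).

**Proof.** Fact 2.1 and Theorem 2.3 give (i) ⇔ (ii) and the last sentence. Each of (iii) and (iv) implies (ii).

(ii) ⇒ (iii). By Lemmas 2.2 and 3.3, a positive critical vector for an ideal $m$-knapsack clutter requires $m\ge4$.

(ii) ⇒ (iv). Suppose $w$ is a positive critical vector for $\mathscr L=b(K)$. Partition $K$ into three combs and apply Lemma 3.1 to $\mathscr L$. The tight transversals of $\mathscr L$ are now the members of $K$ of weight $\tau$, which we call *tight covers*, and $\mathscr F\subseteq K$. For each tight $X\in\mathscr L$, let $B(X)\in\mathscr F$ be given by Lemma 3.1(iv).

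*Step 1: $|X\cap B(X)|=3$ and $w(B(X))=\tau+1$.* Write $B=B(X)$. For each $g\in X\cap B$ choose a tight cover $D_g$ containing $g$. Then $X\cap D_g=\{g\}$.

Suppose $D_f$ precedes $D_g$ in a comb. By Fact 3.2, every tight member of $\mathscr L$ containing $g$ contains $f$. This contradicts the existence of a private member for $g$. Hence the covers $D_g$ lie in different combs and $|X\cap B|\le3$. Lemma 3.1(iv) now gives both equalities.

*Step 2: $\tau=2$.* Take $y$ from Lemma 3.1(ii). Let $\mathscr X_j$ be the set of tight $X$ for which $B(X)$ lies in comb $j$. If it is nonempty, choose $X_0\in\mathscr X_j$ with $B=B(X_0)$ as late as possible in that comb. By Step 1 and (2.1), every $X\in\mathscr X_j$ meets $B$ at least twice, and $X_0$ meets it three times. Thus
$$1=w(B)-\tau=\sum_X y_X\,(|X\cap B|-1)\ge y(\mathscr X_j)+y_{X_0}.$$
So $y(\mathscr X_j)<1$ for each $j$, which gives $\tau<3$.

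*Step 3.* Now each $B(X)$ consists of three elements of weight one, all in $X$. The corresponding covers $D_g$ are pairs, one in each comb. The tight pairs of comb $j$ have a common stem $\{r_j\}$, and $w(r_j)=1$.

Define $p(X)\in\{-1,1\}^3$ by setting $p_j(X)=1$ exactly when $r_j\in X$. Then $\sum_X y_X\,p(X)=0$. Every element lies in a tight pair or forms a tight cover by itself. Hence $p(X')=-p(X)$ would give $\chi_X+\chi_{X'}=w$, and $w$ would be reducible. So no two of the vectors $p(X)$ are opposite.

Let $u_1,\dots,u_4$ be the sign vectors with coordinate product $1$. Up to scaling, their only linear relation is $u_1+\dots+u_4=0$. For each $i$, at most one of $\pm u_i$ occurs among the $p(X)$. Therefore all four $u_i$ occur or all four $-u_i$ occur. (This tetrahedron is the configuration behind the $Q_6$ property of [5]; see also [3].)

We obtain tight members $X_1,\dots,X_4$ whose sign vectors pairwise agree in exactly one coordinate. Suppose $g\in B(X_i)\cap B(X_k)$, and the pair $D_g$ chosen for $X_i$ lies in comb $j$. Then $g\in X_i\cap X_k$, so $p_j(X_i)=p_j(X_k)$. Hence the triples $B(X_1),\dots,B(X_4)$ pairwise share at most one element. By (2.1) they lie in four different combs, a contradiction. □

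**Example 3.5.** Both implications fail with four rows. The minimal covers of
$$x_1+x_3+x_5\le2,\quad x_1+x_4+x_6\le2,\quad x_2+x_3+x_6\le2,\quad x_2+x_4+x_5\le2$$
form $Q_6$, so (ii) does not imply (iii). The minimal covers of
$$\begin{aligned}4x_1+2x_2+x_3+x_5&\le5, &\qquad 4x_3+2x_4+x_2+x_6&\le5,\\ 4x_5+2x_6+x_2+x_4&\le5, & x_1+x_4+x_6&\le2\end{aligned} \tag{3.2}$$
are $12,135,34,236,56,245,146$. They form $b(Q_6)$, so (ii) does not imply (iv).

Assertion (iv) has a direct meaning for the polytope.

**Corollary 3.6.** *Let $m\le3$, and suppose that the minimal cover inequalities and the bounds describe $P_{A,b}$. Then for every integer $k\ge1$, each integer point of $kP_{A,b}$ is a sum of $k$ feasible 0–1 vectors. This fails for $m=4$.*

**Proof.** Let $z$ be such a point and put $w=k\mathbf 1-z\ge0$. Every minimal cover has $w$-weight at least $k$. By Theorem 3.4(iv), there are $k$ transversals of $K_{A,b}$ whose incidence vectors sum to at most $w$. Their complements are feasible and sum to at least $z$, and surplus items can be dropped.

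For (3.2), the complements of the members of $Q_6$ show that $\mathbf 1\in2P_{A,b}$. A decomposition of $\mathbf 1$ into two feasible vectors would give two disjoint members of $Q_6$. □

## 4. Systems of more than three knapsacks

We now bound the extent of the failure beyond three rows.

**Lemma 4.1.** *Let $y$ be a packing of value $\tau=\tau(w)$. If the members of some comb have total $y$-value $\gamma\ge1$, then $w$ is reducible.*

**Proof.** Let $S$ be the first member of the comb with $y_S>0$. Then $\chi_S\le w$. Take a minimal transversal $B$ and put $h=|S\cap B|$. If $h=1$, then $w(B)-h\ge\tau-1$. If $h\ge2$, the later members of the comb meet $B$ at least $h-1$ times, so
$$w(B)\ge\sum_T y_T|T\cap B|\ge\tau+y_S+\gamma(h-2)>\tau+h-2.$$
Again $w(B)-h\ge\tau-1$. □

**Theorem 4.2.** *Let $\Delta(m)$ be the maximum of $\tau(w)-\nu(w)$ over all ideal $m$-knapsack clutters and all nonnegative integer vectors $w$.*

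(i) *For $m\ge4$, we have $\lfloor m/4\rfloor\le\Delta(m)\le m-2$.*

(ii) *We have $\Delta(4)=1$. Moreover, an ideal 4-knapsack clutter that is not Mengerian has a minor with $\tau(\mathbf 1)=2$ and $\nu(\mathbf 1)=1$.*

**Proof.** (i) Disjoint copies of $Q_6$ give the lower bound. By Lemmas 2.2 and 4.1, every critical vector satisfies
$$\tau(w)\le m-1, \tag{4.1}$$
and (3.1) gives the upper bound.

(ii) We show that no positive critical vector has $\tau=3$. Suppose one does, and take $y$ from Lemma 3.1(ii). Let comb $j$ have total $y$-value $1-\delta_j$. Then $\delta_j>0$ by Lemma 4.1, and $\delta_1+\dots+\delta_4=1$. In particular, every comb has a tight member.

Let $S_j$ be the first tight member of comb $j$, and let $B_j$ be given by Lemma 3.1(iv). Lemma 3.3 forces $|S_j\cap B_j|=3$ and $w(B_j)=4$. Therefore
$$1=\sum_T y_T\,(|T\cap B_j|-1)\ge y_{S_j}+1-\delta_j,\qquad\text{that is,}\quad y_{S_j}\le\delta_j. \tag{4.2}$$

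Write $B=B_1$ and $S_1\cap B=\{g_2,g_3,g_4\}$, where $g_i$ has a private member $T_i$ in comb $i$. After renumbering, $g_2$ and $g_3$ lie in the stem of $S_1$, and hence in every tight member of comb 1.

Write $e\to f$ if every tight transversal containing $e$ contains $f$. This relation is reflexive and transitive. By Lemma 3.1(i), no element has arrows to two different elements of $S_1$.

For $i\in\{2,3\}$, let $\mathscr T_i$ be the set of tight members of comb $i$ that avoid $g_i$. Take $T\in\mathscr T_i$ and $f\in T\cap B$. By Fact 3.2, $g_i\to f$ if $T$ precedes $T_i$, and $f\to g_i$ otherwise. In either case $f\notin S_1$.

If $B=\{g_2,g_3,g_4\}$, both sets $\mathscr T_i$ are therefore empty. Then $w(g_i)\ge2-\delta_1-\delta_i>1$ for $i=2,3$, and $w(B)\ge5$, a contradiction.

So $B$ has a fourth element $g$, and all four elements have weight one. Every member of $\mathscr T_i$ contains $g$. The members of comb $i$ that contain $g_i$ have total value at most $\delta_1$. Hence
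$$y(\mathscr T_2)\ge\delta_3+\delta_4,\qquad y(\mathscr T_3)\ge\delta_2+\delta_4. \tag{4.3}$$

Both sets are thus nonempty, so for $i=2,3$ we have $g\to g_i$ or $g_i\to g$. If $g\to g_2$, then either $g$ or $g_3$ has arrows to both $g_2$ and $g_3$, which is impossible. By symmetry, $g\to g_3$ is impossible too.

It follows that every $T\in\mathscr T_i$ precedes $T_i$ and has leaf $g$. So $\mathscr T_i$ consists of a single member $T$. A tight member preceding $T$ in its comb would contain $g_i$, and $g_i$ would be its leaf. This cannot happen, since $g_i\in T_i$. Hence $\mathscr T_i=\{S_i\}$.

Now (4.2) and (4.3) give $\delta_2\ge\delta_3+\delta_4$ and $\delta_3\ge\delta_2+\delta_4$, contradicting $\delta_4>0$. Thus every critical vector has $\tau=2$, and $\Delta(4)=1$ by (3.1) and (i).

Finally, given a critical vector, delete its elements of weight zero and contract those of weight two. In the resulting minor every transversal has at least two elements. Any two members meet, since $\nu(w)=1$. For the same reason some element of weight one remains, and it lies in a tight transversal of size two. □

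Conforti and Cornuéjols conjectured that a clutter is Mengerian whenever $\nu(\mathbf 1)=\tau(\mathbf 1)$ in all its minors. Such clutters are known to be ideal (see [5] for both statements). Theorem 4.2(ii) therefore confirms the conjecture for 4-knapsack clutters.

**Theorem 4.3.** *Let $K$ be an $m$-knapsack clutter that is not Mengerian but whose proper minors all are. Then $K$ is isomorphic to some $J_q$ or has fewer than $m^4$ elements.*

**Proof.** If $K$ is not ideal, it is minimally nonideal and Theorem 2.3 applies. Otherwise it has a critical vector $w$, which is positive by minimality. By (4.1), tight transversals have at most $m-1$ elements.

Consider the last tight member of a comb. By Fact 3.2, a tight transversal through its leaf contains the leaves of all tight members of that comb. So there are at most $p=m(m-1)$ tight members in all.

We construct a nonempty family $\mathscr D$ of tight transversals, with union $E_0$, such that

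(a) every non-tight member meets some $D\in\mathscr D$ at least twice;

(b) a vector in the linear span of the tight members is determined by its entries on $E_0$.

For (b), choose at most $p$ elements that determine such a vector, and a tight transversal through each.

For (a), consider a comb with stems $R_1\subseteq\dots\subseteq R_t$. Let $k$ be the last index such that no tight transversal meets $R_k$ twice, with $k=0$ if there is none. A single tight transversal then meets all members after the $k$th at least twice.

We claim that $k\le p$, and may assume $k\ge1$. Any transversal avoiding $R_k$ contains $\ell_1,\dots,\ell_k$. If a tight one avoids $R_k$, then $k\le m-1$. Otherwise $\chi_{R_k}\in H$, while $\chi_{R_k}\notin F$ because $R_k$ contains no member. So some $B\in\mathscr F$ avoids $R_k$. Its elements have distinct private members, and hence $k\le|B|\le p$.

Thus $p+1$ transversals per comb suffice for (a). Altogether $|\mathscr D|\le p+m(p+1)=m^3$, and $|E_0|<m^4$.

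Suppose $E_0\ne N$. Then $K/(N-E_0)$ is Mengerian, so there are members $S_1,\dots,S_\tau$ of $K$ with $\sum_i\chi_{S_i}\le w$ on $E_0$. For $D\in\mathscr D$ we have
$$\tau\le\sum_i|S_i\cap D|\le w(D)=\tau.$$
Hence $\sum_i\chi_{S_i}=w$ on $E_0$, and every $S_i$ is tight by (a). By (b) and Lemma 3.1(ii), the equality holds on all of $N$. This gives $\nu(w)=\tau$, a contradiction. □

The main theorem of [11] concerns all right-hand sides at once. In that form, the equivalence of the ideal and Mengerian properties has no limit on the number of rows.

**Theorem 4.4.** *If the clutter of minimal covers of every subset of the rows of $Ax\le b$ is ideal, then $K_{A,b}$ is Mengerian. Consequently, for any nonnegative integer matrix $A$, the clutter $K_{A,b}$ is ideal for all $b\in\mathbf Z_+^m$ if and only if it is Mengerian for all $b\in\mathbf Z_+^m$.*

**Proof.** For a set $I$ of rows, let $K_I$ be its clutter of minimal covers and $\tau_I$ the corresponding function. Each member of $K_I$ contains a member of $K_{A,b}$, so $\tau_I\le\tau$.

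Let $\tau(w)\ge1$. Choose a minimal $I$ with $\tau_I(w)=\tau(w)$, a row $j\in I$, and a packing $y$ in $K_I$ of value $\tau(w)$. The members of $K_I$ that satisfy row $j$ are covers for $I-j$, so their total value is at most $\tau_{I-j}(w)\le\tau(w)-1$. The remaining members form a comb by Lemma 2.2, and have total value at least one.

Lemma 4.1 gives $S\in K_I$ with $\chi_S\le w$ and $\tau_I(w-\chi_S)=\tau(w)-1$. Any member of $K_{A,b}$ inside $S$ now shows that $w$ is reducible for $K_{A,b}$. Hence there is no critical vector.

The second assertion follows because a row is switched off by raising its right-hand side to its row sum. □

When every row is a single cover inequality, Theorem 4.4 reduces to a classical fact about balanced matrices [7]: a 0–1 matrix all of whose row submatrices are ideal is Mengerian.

**Remark 4.5.** The limits of two and three rows in Theorem 3.4, the bound $m(m-2)$ and the value $\Delta(4)$ are exact. We have not determined $\Delta(m)$ for $m\ge5$, and we do not claim that the exponent in Theorem 4.3 is best possible.
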